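# A Short Energy Proof of an A Posteriori Error Estimate for Discontinuous Galerkin Approximations of Transient Convection-Diffusion Control Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the $L^2(0,T;L^2)$ a posteriori error estimate of Yücel, Stoll and Benner for box-constrained optimal control of a transient convection-diffusion equation, with misprints in their estimator corrected. The setting is theirs: a convex polygon, a divergence-free velocity, an $L^2$-bounded control operator, piecewise linear upwind interior penalty elements on a fixed mesh, and backward Euler time steps. The error equation is tested with $(\lambda-\Delta)^{-1}$ applied to the error. For a suitable shift $\lambda$, this gives one energy inequality that covers both state and adjoint, with no parabolic duality argument, parabolic regularity estimate or Gronwall lemma. Five of the fourteen state and adjoint indicators are not needed, and the constant for the squared error is $O(\varepsilon^{-3})$ in the diffusion coefficient $\varepsilon\le1$. The proof also covers the Moreau-Yosida regularized problem, with a constant independent of the regularization parameter.

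## 1 Introduction

Control problems for convection-diffusion equations appear whenever a quantity carried by a flow has to be steered towards a target. Their states and adjoints develop layers, so the mesh is usually refined according to a computable error bound.

Residual bounds for parabolic control problems were obtained by Liu and Yan [15]. Convection was included by Fu and Rui [8] for characteristic finite elements and by Zhou and Fu [21] for edge stabilization. Yücel, Stoll and Benner [20] treated the symmetric interior penalty Galerkin (SIPG) method with upwinding. Their main result, [20, Theorem 3.7], bounds the space-time $L^2$ errors of control, state and adjoint.

Their proof is the only one of that estimate known to us. It follows the parabolic duality method of Eriksson and Johnson [6]; see also Verfürth [19] for space-time Lebesgue norms. Two dual evolution problems are introduced, and four stability bounds for each are imported from Houston and Süli [12]. The adjoint and state errors are then expanded into eight and nine terms, respectively.

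Other available techniques address different parts of the question. The frameworks of Kohls, Rösch and Siebert [13] and of Gaspoz, Kreuzer, Veeser and Wollner [9] reduce a control problem to estimates for the state and adjoint equations, which must still be supplied. Energy arguments with elliptic reconstruction [14, 16] give $L^\infty(L^2)$ bounds with other indicators. The discontinuous Galerkin estimates in [3, 10, 17] concern energy norms.

We replace parabolic duality by an elementary inequality. Write the error as $e=\lambda\varphi-\Delta\varphi$, with $\varphi=0$ on the boundary. If the velocity $\beta$ is divergence free and $\lambda=\|\beta\|_\infty^2/\varepsilon^2$, then

$$(e,\,-\varepsilon\Delta\varphi\mp\beta\cdot\nabla\varphi)\ \ge\ \tfrac{\varepsilon}{2}\|\Delta\varphi\|^2 .$$

No spatial derivative falls on $e$, so the discontinuous approximation needs no conforming reconstruction. The time discretization error enters only through its $L^2$ norm, and the spatial residual has three terms. The sign of $\beta$ is irrelevant, so state and adjoint are handled by the same lemma. The proof uses three textbook facts, all of which [20] also needs: existence of weak parabolic solutions, $H^2$ regularity of the Laplacian on a convex domain, and the error bound for linear interpolation.

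Several ingredients are borrowed. Testing with an inverse Laplacian is the classical $H^{-1}$ method [1], used a posteriori for the Cahn-Hilliard equation in [7]. Burman [2] measures transport errors after smoothing them with a shifted inverse Laplacian. Lemma 3.1 combines the decoupling of [13] with the active-set sign argument of [20]. Lemma 3.3 is a residual calculation of the kind used for elliptic problems by Rivière and Wheeler [18]. Our contribution is the shifted energy argument of Lemma 3.4 and the resulting proof of the theorem.

Section 2 fixes the problem and the scheme, and Section 3 contains the proof. Section 4 extends it to the Moreau-Yosida regularization. Section 5 shows that a sign correction in the estimator and some dependence on $\varepsilon$ are both necessary. All numbered references to [20], and all comments on misprints, concern its July 2015 preprint.

## 2 Approximation schemes for the optimal control problem

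Let $\Omega\subset\mathbb R^2$ be a bounded convex polygon with boundary $\Gamma$, and let $\Omega_U\subset\mathbb R^2$ be bounded and open. Set

$$Q=\Omega\times(0,T),\quad Q_U=\Omega_U\times(0,T),\quad V=H_0^1(\Omega),\quad \mathcal W=L^2(0,T;V)\cap H^1(0,T;V').$$

We write $(\cdot,\cdot)_D$ and $\|\cdot\|_D$ for the inner product and norm of $L^2(D)$, omitting $D=\Omega$. The pairing of $V'$ with $V$ is $\langle\cdot,\cdot\rangle$.

The problem is to minimize

$$\tfrac12\|y-y_d\|_Q^2+\tfrac\alpha2\|u-u_d\|_{Q_U}^2$$

over $U_{ad}=\{u\in L^2(Q_U):u_a\le u\le u_b\}$, subject to

$$\partial_ty-\varepsilon\Delta y+\beta\cdot\nabla y=f+Bu\ \text{ in }Q,\qquad y|_\Gamma=0,\qquad y(0)=y_0 .$$

The following assumptions hold throughout.

1. $f,y_d\in L^2(Q)$, $u_d\in L^2(Q_U)$, $y_0\in V$, $\alpha>0$, and $u_a\le u_b$ are constants.
2. $0<\varepsilon\le1$, $\beta\in W^{1,\infty}(\Omega)^2$ and $\nabla\cdot\beta=0$. We put $\|\beta\|_\infty=\sup_\Omega|\beta|$.
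3. $B:L^2(\Omega_U)\to L^2(\Omega)$ is linear and bounded, and is applied at each time.

Let $a(z,v)=\varepsilon(\nabla z,\nabla v)+(\beta\cdot\nabla z,v)$. The optimality system asks for $(y,u,p)\in\mathcal W\times U_{ad}\times\mathcal W$ such that, for all $v\in V$, all $w\in U_{ad}$ and almost every $t$,

$$\langle\partial_ty,v\rangle+a(y,v)=(f+Bu,v),\qquad y(0)=y_0,\tag{1a}$$

$$-\langle\partial_tp,v\rangle+a(v,p)=(y-y_d,v),\qquad p(T)=0,\tag{1b}$$

$$(G,w-u)_{Q_U}\ge0,\qquad G:=\alpha(u-u_d)+B^*p.\tag{1c}$$

For $b\in\{\beta,-\beta\}$ put $a^b(z,v)=\varepsilon(\nabla z,\nabla v)+(b\cdot\nabla z,v)$. Since $\nabla\cdot b=0$,

$$(b\cdot\nabla z,v)=-(z,b\cdot\nabla v)\qquad\forall z,v\in V.\tag{2}$$

Thus $a(v,z)=a^{-\beta}(z,v)$, and the substitution $t\mapsto T-t$ turns (1b) into a forward equation with velocity $-\beta$. Both equations are covered by Lions' existence theorem.

**Proposition 2.1** ([5, Chapter XVIII]). *For $b=\pm\beta$, $F\in L^2(Q)$ and $z_0\in L^2(\Omega)$, there is exactly one $z\in\mathcal W$ with $z(0)=z_0$ and*

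$$\langle\partial_tz,v\rangle+a^b(z,v)=(F,v)\qquad\forall v\in V,\ \text{a.e. }t.\tag{3}$$

*Moreover $\mathcal W\subset C([0,T];L^2(\Omega))$, and $\frac{d}{dt}(z,q)=\langle\partial_tz,q\rangle+\langle\partial_tq,z\rangle$ for $z,q\in\mathcal W$.*

### 2.1 Discontinuous Galerkin scheme

Let $\mathcal T_h$ be a shape-regular triangulation of $\Omega$ without hanging nodes. Its edges form the set $\mathcal E_h$, and its interior edges form $\mathcal E_h^0$. The diameters of a triangle $K$ and an edge $E$ are $h_K$ and $h_E$. Let $V_h$ be the space of discontinuous piecewise linear functions, and let $\nabla_h$ be the elementwise gradient.

On an edge shared by $K$ and $K^e$, a superscript $e$ marks the trace from $K^e$. With $\mathbf n_K$ the outward normal of $K$, set

$$[\![w]\!]=(w-w^e)\mathbf n_K,\qquad [\![\nabla w]\!]=(\nabla w-\nabla w^e)\cdot\mathbf n_K,\qquad \{\nabla w\}=\tfrac12(\nabla w+\nabla w^e).$$

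On boundary edges, $[\![w]\!]=w\mathbf n_K$ and $\{\nabla w\}=\nabla w$. Let $\partial K^-$ be the part of $\partial K$ where $\beta\cdot\mathbf n_K<0$. For piecewise $H^2$ functions, the upwind SIPG form with penalty parameter $\sigma$ is

$$\begin{aligned}a_h(w,v)={}&\varepsilon(\nabla_hw,\nabla_hv)-\varepsilon(\{\nabla w\},[\![v]\!])_{\mathcal E_h}-\varepsilon([\![w]\!],\{\nabla v\})_{\mathcal E_h}+\sum_{E\in\mathcal E_h}\frac{\sigma\varepsilon}{h_E}([\![w]\!],[\![v]\!])_E\\&+(\beta\cdot\nabla_hw,v)+\sum_K(\beta\cdot\mathbf n_K(w^e-w),v)_{\partial K^-\setminus\Gamma}-\sum_K(\beta\cdot\mathbf n_Kw,v)_{\partial K^-\cap\Gamma}.\end{aligned}\tag{4}$$

In analogy with $a^b$, define $a_h^{\beta}(w,v)=a_h(w,v)$ and $a_h^{-\beta}(w,v)=a_h(v,w)$.

### 2.2 Fully discrete optimality system

Take $0=t_0<\dots<t_{N_T}=T$. The discrete state and adjoint $Y_h,P_h:[0,T]\to V_h$ are continuous and piecewise linear in time. On $(t_{n-1},t_n]$ put

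$$\widehat Y_h=Y_h(t_n),\qquad \widetilde P_h=P_h(t_{n-1}).$$

Let $\widehat f,\widehat y_d,\widehat u_d$ be square-integrable approximations of the data that are constant on each time interval. In [20] they are the values at $t_n$. Let $U_h^{ad}$ consist of the members of $U_{ad}$ that are constant on each time interval and piecewise linear on a mesh of $\Omega_U$.

The backward Euler optimality system [20, (17), (19)] requires $U_h\in U_h^{ad}$ and, for all $v\in V_h$, all $w\in U_h^{ad}$ and almost every $t$,

$$(\partial_tY_h,v)+a_h(\widehat Y_h,v)=(\widehat f+BU_h,v),\qquad Y_h(0)=y_h^0,\tag{5a}$$

$$-(\partial_tP_h,v)+a_h(v,\widetilde P_h)=(\widehat Y_h-\widehat y_d,v),\qquad P_h(T)=0,\tag{5b}$$

$$(G_h,w-U_h)_{Q_U}\ge0,\qquad G_h:=\alpha(U_h-\widehat u_d)+B^*\widetilde P_h.\tag{5c}$$

Here $y_h^0\in V_h$ is given.

From now on, $A\lesssim A'$ means $A\le CA'$, where $C$ depends only on $\Omega$, $T$, $\alpha$, $\|B\|$, $\|\beta\|_\infty$ and the shape regularity of $\mathcal T_h$. In particular, $C$ is independent of $\varepsilon$, $\sigma$, the mesh sizes and the time steps.

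## 3 A posteriori error estimates

We first reduce the problem to two uncoupled linear equations. Define

$$Q^*=Q_U\setminus\big(\{U_h=u_a,\ G_h>0\}\cup\{U_h=u_b,\ G_h<0\}\big).$$

The time slices of $Q^*$ are the sets $\Omega_U^{n,*}$ of [20]. The control indicator is

$$\eta_u^2=\|G_h\|_{Q^*}^2+\|\alpha(u_d-\widehat u_d)\|_{Q_U}^2 .$$

**Lemma 3.1.** *Let $(y,u,p)$ solve (1) and let $(Y_h,U_h,P_h)$ solve (5). Let $y^\circ$ solve (1a) with $U_h$ in place of $u$, and let $p^\circ$ solve (1b) with $Y_h$ in place of $y$. Then*

$$\|u-U_h\|_{Q_U}+\|y-Y_h\|_Q+\|p-P_h\|_Q\lesssim\eta_u+\|\widetilde P_h-P_h\|_Q+\|y^\circ-Y_h\|_Q+\|p^\circ-P_h\|_Q .$$

*Proof.* Let $SF=z$ be the solution of (3) with $b=\beta$ and $z_0=0$. Testing with $z$ gives $\|z(t)\|^2\le2\|F\|_Q\|z\|_Q$. Hence $S$ has norm at most $2T$ on $L^2(Q)$. By integration by parts in time, its adjoint $S^*$ maps a right-hand side of (1b) to the corresponding solution.

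Put $e_u=u-U_h$, $e_y=y-Y_h$, $e_p=p-P_h$, $r=y^\circ-Y_h$ and $s=p^\circ-P_h$. By linearity,

$$e_y=SBe_u+r,\qquad e_p=S^*e_y+s.\tag{6}$$

Taking $w=U_h$ in (1c) gives $(G,e_u)_{Q_U}\le0$. Outside $Q^*$ we have $G_he_u\ge0$, because $u_a\le u\le u_b$. Therefore

$$(G-G_h,e_u)_{Q_U}\le\eta_u\|e_u\|_{Q_U}.\tag{7}$$

On the other hand, (6) and the definitions of $G$ and $G_h$ give

$$G-G_h=\alpha e_u+(SB)^*SBe_u+d,\qquad d=B^*(S^*r+s+P_h-\widetilde P_h)-\alpha(u_d-\widehat u_d).$$

Since $(SB)^*SB$ is positive semidefinite, (7) implies $\alpha\|e_u\|_{Q_U}\le\eta_u+\|d\|_{Q_U}$. This is the required bound for $e_u$, and (6) gives the other two. ∎

To estimate $y^\circ-Y_h$ and $p^\circ-P_h$, we use two standard facts about functions of the space variable.

**Lemma 3.2** ([11, Theorem 3.2.1.2], [4, Section 3.1]).

*(a) If $\varphi\in V$ and $\Delta\varphi\in L^2(\Omega)$, then $\varphi\in H^2(\Omega)$ and $\|\varphi\|_{H^2(\Omega)}\lesssim\|\Delta\varphi\|$.*

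*(b) Let $\varphi\in H^2(\Omega)\cap V$, let $\Pi_h\varphi\in V_h\cap V$ be its Lagrange interpolant, and put $v=\varphi-\Pi_h\varphi$. Then, for each $K\in\mathcal T_h$,*

$$h_K^{-4}\|v\|_K^2+h_K^{-3}\|v\|_{\partial K}^2+h_K^{-1}\|\nabla v\|_{\partial K}^2\lesssim|\varphi|_{H^2(K)}^2 .$$

Part (a) is the only place where convexity enters. Part (b) follows by scaling from the reference triangle. There the trace theorem bounds the three norms by $\|v\|_{H^2}$, and the Bramble-Hilbert lemma bounds this by $|\varphi|_{H^2}$.

For $b=\pm\beta$, $w\in V_h$ and $g\in L^2(\Omega)$, define $L_b\varphi=-\varepsilon\Delta\varphi-b\cdot\nabla\varphi$ and

$$R_b(w,g)^2=\sum_{K\in\mathcal T_h}h_K^4\|g-b\cdot\nabla w\|_K^2+\sum_{E\in\mathcal E_h^0}h_E^3\|[\![\varepsilon\nabla w]\!]\|_E^2+\sum_{E\in\mathcal E_h}h_E\|[\![w]\!]\|_E^2.\tag{8}$$

The next lemma contains all that we need about the spatial discretization.

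**Lemma 3.3.** *Let $b=\pm\beta$. If $w\in V_h$ and $g\in L^2(\Omega)$ satisfy $a_h^b(w,v)=(g,v)$ for all $v\in V_h$, then*

$$|(g,\varphi)-(w,L_b\varphi)|\lesssim R_b(w,g)\,\|\Delta\varphi\|\qquad\forall\varphi\in H^2(\Omega)\cap V.$$

*Proof.* Let $v\in V$ be piecewise $H^2$, so that $[\![v]\!]=0$ on every edge. The divergence theorem on each triangle gives

$$-(w,b\cdot\nabla v)=(b\cdot\nabla_hw,v)-(b\cdot[\![w]\!],v)_{\mathcal E_h^0}.\tag{9}$$

We claim that

$$a_h^b(w,v)=\varepsilon(\nabla_hw,\nabla v)-\varepsilon([\![w]\!],\{\nabla v\})_{\mathcal E_h}-(w,b\cdot\nabla v).\tag{10}$$

For $b=-\beta$, this is formula (4) for $a_h(v,w)$ with the vanishing terms deleted. For $b=\beta$, the second line of (4) equals the right-hand side of (9). Indeed, $v|_\Gamma=0$, and a point of an interior edge with $\beta\cdot\mathbf n_K\ne0$ is an inflow point of exactly one adjacent triangle. This proves (10).

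For $v=\varphi$, Green's formula turns the first two terms of (10) into $-\varepsilon(w,\Delta\varphi)$. Thus $a_h^b(w,\varphi)=(w,L_b\varphi)$.

Now take $v=\varphi-\Pi_h\varphi$. Since $w$ is piecewise linear, Green's formula also gives $(\nabla_hw,\nabla v)=([\![\nabla w]\!],v)_{\mathcal E_h^0}$. Using the hypothesis with the test function $\Pi_h\varphi$, and then (9) and (10), we obtain

$$\begin{aligned}(g,\varphi)-(w,L_b\varphi)&=(g,v)-a_h^b(w,v)\\&=(g-b\cdot\nabla_hw,v)-([\![\varepsilon\nabla w]\!]-b\cdot[\![w]\!],v)_{\mathcal E_h^0}+\varepsilon([\![w]\!],\{\nabla v\})_{\mathcal E_h}.\end{aligned}$$

The Cauchy-Schwarz inequality and Lemma 3.2 finish the proof. Here we use $\varepsilon\le1$, $h_E\|\beta\|_\infty\lesssim1$, and the comparability of $h_E$ and $h_K$ for $E\subset\partial K$. ∎

The following energy estimate takes the place of both duality arguments in [20].

**Lemma 3.4.** *Let $b=\pm\beta$ and let $z\in\mathcal W$ satisfy (3) with $F\in L^2(Q)$. Suppose that $Z\in H^1(0,T;V_h)$, $\bar Z\in L^2(0,T;V_h)$ and $\bar F\in L^2(Q)$ satisfy*

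$$(\partial_tZ,v)+a_h^b(\bar Z,v)=(\bar F,v)\qquad\forall v\in V_h,\ \text{a.e. }t.$$

*Put $\rho=R_b(\bar Z,\bar F-\partial_tZ)+\|F-\bar F\|+\|Z-\bar Z\|$. Then*

$$\|z-Z\|_Q^2\lesssim\varepsilon^{-3}\Big(\|z(0)-Z(0)\|^2+\int_0^T\rho^2\,dt\Big).$$

*Proof.* Let $e=z-Z$ and $\lambda=\|\beta\|_\infty^2/\varepsilon^2$. Define $\varphi(t)\in V$ and the energy $N(t)$ by

$$\lambda\varphi-\Delta\varphi=e,\qquad N=(e,\varphi)=\lambda\|\varphi\|^2+\|\nabla\varphi\|^2 .$$

By Lemma 3.2(a), $\varphi(t)\in H^2(\Omega)$. The map $\lambda-\Delta:V\to V'$ is a symmetric isomorphism, and $e\in H^1(0,T;V')$. Hence $\varphi\in H^1(0,T;V)$ and $\langle\partial_te,\varphi\rangle=\frac12N'$.

By (2), $(\varphi,b\cdot\nabla\varphi)=0$. By the choice of $\lambda$,

$$|(\Delta\varphi,b\cdot\nabla\varphi)|\le\tfrac\varepsilon2\big(\|\Delta\varphi\|^2+\lambda\|\nabla\varphi\|^2\big).$$

It follows that

$$(e,L_b\varphi)=\varepsilon\|\Delta\varphi\|^2+\varepsilon\lambda\|\nabla\varphi\|^2+(\Delta\varphi,b\cdot\nabla\varphi)\ge\tfrac\varepsilon2\|\Delta\varphi\|^2.\tag{11}$$

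Test (3) with $\varphi$ and use $a^b(z,\varphi)=(z,L_b\varphi)$. This gives

$$\tfrac12N'+(e,L_b\varphi)=\big[(\bar F-\partial_tZ,\varphi)-(\bar Z,L_b\varphi)\big]+(F-\bar F,\varphi)+(\bar Z-Z,L_b\varphi).$$

The right-hand side is $\lesssim\rho\|\Delta\varphi\|$, by Lemma 3.3 for the bracket and Lemma 3.2(a) for the other two terms. With (11) and Young's inequality,

$$N'+\tfrac\varepsilon2\|\Delta\varphi\|^2\lesssim\varepsilon^{-1}\rho^2 .$$

Poincaré's inequality gives $N(0)\lesssim\|e(0)\|\,N(0)^{1/2}$, so $N(0)\lesssim\|e(0)\|^2$. Integration in time yields

$$\max_{[0,T]}N+\varepsilon\|\Delta\varphi\|_Q^2\lesssim\|e(0)\|^2+\varepsilon^{-1}\int_0^T\rho^2\,dt.\tag{12}$$

Finally, $\|e\|^2\le2\lambda N+2\|\Delta\varphi\|^2$. So $\|e\|_Q^2$ is at most $2(\lambda T+\varepsilon^{-1})$ times the left-hand side of (12), and this factor is $\lesssim\varepsilon^{-2}$. ∎

We keep the numbering of indicators from [20]. The spatial indicators are the time integrals of the three sums in (8), in that order:

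$$\eta_1^2+\eta_2^2+\eta_4^2=\int_0^TR_{-\beta}\big(\widetilde P_h,\ \widehat Y_h-\widehat y_d+\partial_tP_h\big)^2dt,$$

$$\eta_8^2+\eta_9^2+\eta_{10}^2=\int_0^TR_{\beta}\big(\widehat Y_h,\ \widehat f+BU_h-\partial_tY_h\big)^2dt.$$

The elementwise Laplacians that [20] displays in $\eta_1$ and $\eta_8$ vanish on $V_h$. The time and data indicators are

$$\eta_3^2=\|Y_h-\widehat Y_h\|_Q^2+\|y_d-\widehat y_d\|_Q^2,\qquad \eta_{12}^2=\|f-\widehat f\|_Q^2+\|P_h-\widetilde P_h\|_Q^2,\qquad \eta_{14}^2=\|y_0-y_h^0\|^2 .$$

Let $I=\{1,2,3,4,8,9,10,12,14\}$.

**Theorem 3.5.** *Under the assumptions of Section 2, let $(y,u,p)$ solve (1) and let $(Y_h,U_h,P_h)$ solve (5). Then*

$$\|u-U_h\|_{Q_U}^2+\|y-Y_h\|_Q^2+\|p-P_h\|_Q^2\lesssim\eta_u^2+\varepsilon^{-3}\sum_{i\in I}\eta_i^2 .$$

*Proof.* By (5a), Lemma 3.4 applies with $b=\beta$ and

$$(z,Z,\bar Z,F,\bar F)=(y^\circ,\ Y_h,\ \widehat Y_h,\ f+BU_h,\ \widehat f+BU_h).$$

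By (5b), it also applies, after reversing time, with $b=-\beta$ and

$$(z,Z,\bar Z,F,\bar F)=(p^\circ,\ P_h,\ \widetilde P_h,\ Y_h-y_d,\ \widehat Y_h-\widehat y_d).$$

The initial errors are $\eta_{14}$ and $0$, respectively. In both cases $\int_0^T\rho^2\,dt\lesssim\sum_{i\in I}\eta_i^2$ by the definitions above. Hence

$$\|y^\circ-Y_h\|_Q^2+\|p^\circ-P_h\|_Q^2\lesssim\varepsilon^{-3}\sum_{i\in I}\eta_i^2 .$$

Insert this and $\|\widetilde P_h-P_h\|_Q\le\eta_{12}$ into Lemma 3.1. ∎

**Remark 3.6 (the original theorem).** Adding the five nonnegative terms $\eta_5^2,\eta_6^2,\eta_7^2,\eta_{11}^2,\eta_{13}^2$ of [20] to the right-hand side gives [20, Theorem 3.7]. The dependence on $\varepsilon$ is not tracked there, and Section 5 shows that it cannot be removed. The upwind indicators $\eta_6,\eta_{11}$ are simply dominated by $\eta_4,\eta_{10}$. The indicators $\eta_5,\eta_7,\eta_{13}$ measure gradients or jumps of $P_h-\widetilde P_h$ and $Y_h-\widehat Y_h$. They never arise here, because these differences are paired with $L_b\varphi$ in $L^2$.

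**Remark 3.7 (reading of the printed statement).** We have taken the statement in [20] in the form that its own proof uses.

- The formula for $\eta_u$ in [20, (23)] lacks the squares that appear in [20, (27)].
- The printed $\eta_8$ contains $-BU_h$. The residual in [20, (44)] requires $+BU_h$, and the estimate is false in general with the other sign (Section 5).
- The undefined symbols $\beta_h$ and $\widehat f_h$ are read as $\beta$ and $\widehat f$, in agreement with [20, (36), (19a)].
- The operator $B$ is introduced in [20] with values in $V'$. However, $\eta_8$ requires $BU_h\in L^2(Q)$, and [20, (29)] uses the $L^2$-boundedness that we assume.

## 4 Moreau-Yosida regularization

For $\delta>0$, define the nondecreasing function

$$\mu(s)=\delta^{-1}\big(\max\{0,s-u_b\}+\min\{0,s-u_a\}\big).$$

In the regularized problem the control is unconstrained. Its optimality system consists of (1a), (1b) and

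$$G+\mu(u)=0.\tag{13}$$

The discrete system consists of (5a), (5b) and the Galerkin form of (13). The control indicator is

$$(\eta_u^M)^2=\|G_h+\mu(U_h)\|_{Q_U}^2+\|\alpha(u_d-\widehat u_d)\|_{Q_U}^2 .$$

This is [20, (53)] with the squares restored and the active sets determined by $U_h$. The next result gives the regularized estimate [20, Theorem 4.2], where $\delta$ is held fixed.

**Theorem 4.1.** *Under the assumptions of Section 2, let $(y,u,p)$ satisfy (1a), (1b) and (13), and let $(Y_h,U_h,P_h)$ satisfy (5a) and (5b), with $u,U_h\in L^2(Q_U)$. Then*

$$\|u-U_h\|_{Q_U}^2+\|y-Y_h\|_Q^2+\|p-P_h\|_Q^2\lesssim(\eta_u^M)^2+\varepsilon^{-3}\sum_{i\in I}\eta_i^2,$$

*with a constant independent of $\delta$.*

*Proof.* In Section 3, the constraints and (1c) were used only to obtain (7). With $e_u=u-U_h$, equation (13) and the monotonicity of $\mu$ give

$$(G-G_h,e_u)_{Q_U}=-(G_h+\mu(U_h),e_u)_{Q_U}-(\mu(u)-\mu(U_h),e_u)_{Q_U}\le\eta_u^M\|e_u\|_{Q_U}.$$

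This is (7) with $\eta_u^M$ in place of $\eta_u$. The rest of the argument is unchanged. ∎

## 5 An example

This example plays no part in the proofs. It justifies two claims in Remarks 3.6 and 3.7.

Fix a mesh with maximal diameter $h$, and choose $0\ne g\in L^2(\Omega)$ orthogonal to $V_h$. Take

$$\Omega_U=\Omega,\quad \beta=0,\quad Bw=\frac{(w,1)}{|\Omega|}\,g,\quad f=g,\quad u_a=u_b=u_d=1,\quad y_d=y_0=y_h^0=0,$$

with $\widehat f=f$, $\widehat y_d=y_d$ and $\widehat u_d=u_d$. Then $u=1$, and $(Y_h,U_h,P_h)=(0,1,0)$ solves (5). All indicators vanish, including the five omitted ones, except for

$$\eta_8^2=4T\sum_Kh_K^4\|g\|_K^2\le4Th^4\|g\|^2 .$$

In terms of the Dirichlet heat semigroup, the exact state is $y(t)=2\int_0^t\exp(\varepsilon s\Delta)g\,ds$, which is not zero.

With $-BU_h$ in place of $+BU_h$, the indicator $\eta_8$ would vanish as well. The sign correction is therefore necessary.

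As $\varepsilon\to0$, strong continuity of the semigroup gives $y\to2tg$ in $L^2(Q)$. Hence

$$\lim_{\varepsilon\to0}\frac{\|y-Y_h\|_Q^2}{\eta_8^2}\ge\frac{T^2}{3h^4}.$$

So no reliability constant for this estimator, or for the full estimator of [20], can be independent of both $\varepsilon$ and $h$.

## 6 Conclusions

On convex polygons with divergence-free velocity, the reliability theorem of [20] follows from a monotonicity argument, one stationary residual identity and one energy inequality in a shifted $H^{-1}$ norm. The same proof shortens the estimator, bounds its constant polynomially in $1/\varepsilon$, and treats the Moreau-Yosida problem with a constant independent of $\delta$. We have not addressed efficiency, and we do not claim that the power $\varepsilon^{-3}$ is optimal.
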